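\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\operatorname{E}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\head}[1]{\bigskip\begin{center}#1\end{center}\medskip}
\newcommand{\subhead}[1]{\medskip\noindent{\it #1}\par\medskip}
\newcommand{\remark}[1]{\medskip\noindent{\bf Remark #1:}}
\newcommand{\hind}{\par\smallskip\noindent\hangindent=2pc\hangafter=1 }
\newtheorem{thm}{THEOREM}

\begin{document}

\title{A DIRECT PROOF OF THE LIMIT THEOREM FOR THE DETERMINANT
PORTMANTEAU TEST WITH INFINITE VARIANCE}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Lin and McLeod (2008) obtained the null limiting distribution of the
Pe\~na--Rodr\'{\i}guez portmanteau statistic for stable Paretian noise.
Their argument passes through partial autocorrelations and rests on a
theorem of Davis and Resnick, which was proved with point processes.
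This note gives a short proof that needs neither. One covariance
estimate shows that all the squares and lagged products in the statistic
may be treated as independent, and the weights in the limit are read off
from the definition of a determinant. The only result on stable
convergence that is quoted is the classical one for IID real summands.
A single argument covers every index $0<\alpha<2$ and allows skewed
noise. It also shows exactly when the published form of the limit holds.

\bigskip
\noindent{\bf Keywords.} Characteristic function, Infinite variance,
Portmanteau test, Sample autocorrelation, Stable distribution

\head{1. INTRODUCTION}

Pe\~na and Rodr\'{\i}guez (2002) proposed a portmanteau test based on the
determinant of the sample autocorrelation matrix. Theorem 1 of Lin and
McLeod (2008) gives its limiting distribution for IID stable noise. Their
proof quotes the joint limit of the sample autocorrelations from Davis
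and Resnick (1986). It carries this limit over to the partial
autocorrelations by the Durbin--Levinson recursion, as in Monti (1994),
factors the determinant, and applies the $\delta$-method twice.

Most of the difficulty lies in the quoted limit, which Davis and Resnick
reached by proving the convergence of point processes and then summing
the points. Other routes to stable limits of dependent sums are due to
Davis (1983), Jakubowski and Kobus (1989) and Bartkiewicz et al.\ (2011).
The last of these is closest to the present note, since it also
telescopes a characteristic function. It works with blocks of
observations and with regular variation of the finite-dimensional
distributions. For the problem at hand, single summands and one
fractional moment are enough, and no multivariate tail has to be
computed.

Notation and the classical limit theorem are recalled in \S2. The
theorem is stated and discussed in \S3. The whole proof, including the
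required case of the Davis--Resnick theorem, is in Appendix A. Appendix B
checks that no case in which the published statement is true has been
left out.

\head{2. STABLE DISTRIBUTIONS AND PARETO-LIKE TAILS}

For $0<\gamma<2$, let $Z_\gamma(\sigma,\beta,\mu)$ be the distribution
whose characteristic function has logarithm
\[
\begin{cases}
-\sigma^\gamma|u|^\gamma\left(1-i\beta\sgn(u)\tan\frac{\pi\gamma}{2}\right)+i\mu u,
 &\gamma\ne1,\\[2pt]
-\sigma|u|\left(1+i\beta\frac2\pi\sgn(u)\log|u|\right)+i\mu u, &\gamma=1.
\end{cases}
\]
Put $C_\gamma=(1-\gamma)/\{\Gamma(2-\gamma)\cos(\pi\gamma/2)\}$ for
$\gamma\neq1$, and $C_1=2/\pi$.

Throughout, $X,X_1,X_2,\ldots$ are IID and, for some $0<\alpha<2$,
\begin{equation}\label{tail}
x^\alpha P(X>x)\to pC,\qquad x^\alpha P(X<-x)\to qC\qquad(x\to\infty),
\end{equation}
where $p,q\ge0$, $p+q=1$ and $C>0$. This includes every
$Z_\alpha(\sigma,\beta,\mu)$, for which $p-q=\beta$ (Samorodnitsky and
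Taqqu, 1994, Property 1.2.15). Autocorrelations do not depend on the
scale of the data, so we take $C=1$. Then $\E|X|^\delta<\infty$ for
$0<\delta<\alpha$, and $P(|X|>x)\le Kx^{-\alpha}$ for all $x>0$. The
letter $K$ stands for constants that do not depend on the series length.

We use the stable central limit theorem in the following form (Feller,
1971, \S XVII.5). Let $Y,Y_1,Y_2,\ldots$ be IID real variables, let
$0<\gamma<2$ and let $d_n\to\infty$. Suppose that for every $x>0$,
\[
nP(Y>d_nx)\to p'x^{-\gamma},\qquad nP(Y<-d_nx)\to q'x^{-\gamma},
\]
where $p'+q'=1$. Then, with $\Rightarrow$ for convergence in
distribution,
\begin{equation}\label{clt}
d_n^{-1}\sum_{t=1}^nY_t-e_n\ \Rightarrow\
Z_\gamma(C_\gamma^{-1/\gamma},\,p'-q',\,0),
\end{equation}
where $e_n$ is $0$, $n\E\sin(Y/d_n)$ or $n\E Y/d_n$ according as
$\gamma<1$, $\gamma=1$ or $\gamma>1$.

\head{3. THE DETERMINANT TEST FOR RANDOMNESS OF A SERIES WITH INFINITE
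VARIANCE}

\subhead{3.1 Asymptotic Distribution of Sums of Squares and Products}

Fix $m\ge1$. For $n>\max(m,2)$, put
\[
a_n=n^{1/\alpha},\qquad b_n=(n\log n)^{1/\alpha},\qquad
\lambda_n=a_n^2/b_n=(n/\log n)^{1/\alpha},
\]
\[
U_0=a_n^{-2}\sum_{t=1}^nX_t^2,\qquad
U_h=b_n^{-1}\sum_{t=1}^{n-h}X_tX_{t+h},\quad h=1,\ldots,m.
\]
The sample autocorrelations
$r_h=\sum_{t=1}^{n-h}X_tX_{t+h}/\sum_{t=1}^nX_t^2$ satisfy $r_0=1$ and
$\lambda_nr_h=U_h/U_0$ for $h\geq 1$. The centring constant in eqn.\
(\ref{clt}) for $Y=X_1X_2$ and $d_n=b_n$ is
\[
\tau_n=\begin{cases}
0,&\alpha<1,\\
n\E\sin(X_1X_2/b_n),&\alpha=1,\\
n(\E X)^2/b_n,&\alpha>1.
\end{cases}
\]
Let $S_0,\ldots,S_m$ be independent, with
\[
S_0\sim Z_{\alpha/2}(C_{\alpha/2}^{-2/\alpha},1,0),\qquad
S_h\sim Z_\alpha(C_\alpha^{-1/\alpha},(p-q)^2,0),\quad h\ge1.
\]
In particular $S_0>0$ almost surely. It is proved in Appendix A, under
eqn.\ (\ref{tail}) alone, that
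\begin{equation}\label{joint}
(U_0,\,U_1-\tau_n,\ldots,U_m-\tau_n)\ \Rightarrow\ (S_0,S_1,\ldots,S_m).
\end{equation}
Up to the form of the centring, this result is due to Davis and Resnick
(1986), who also treated regularly varying tails and moving averages.

\subhead{3.2 Asymptotic Distribution of the $\hat D$ Test}

Let $\mathbf R=(r_{|j-k|})_{j,k=0}^m$ and
\[
\hat D=\left(\frac n{\log n}\right)^{2/\alpha}
\left(1-|\mathbf R|^{1/m}\right),
\]
where $|\mathbf R|$ is the determinant of $\mathbf R$.

\begin{thm}
Assume eqn.\ (\ref{tail}) and $\tau_n\to0$. Then
\[
\hat D\ \Rightarrow\ \sum_{h=1}^m\frac{m+1-h}{m}\,W_h^2,
\qquad\text{where } W_h=S_h/S_0.
\]
\end{thm}

The condition on $\tau_n$ is a centring condition. Indeed $\tau_n=0$
whenever $\alpha<1$, or $X$ is symmetric, or $\alpha>1$ and $\E X=0$.

\remark{1}
For $p=q$ the variables $S_1,\ldots,S_m$ are symmetric, and the limit is
the one in Theorem 1 of Lin and McLeod (2008). Their statement carries no
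explicit condition on skewness or location. Appendix B shows that it
holds if and only if $p=q$ and $\tau_n\to0$, so Theorem 1 above contains
all its valid cases. The index $\alpha=2$ is outside both statements, as
the scale of $S_h$ is then undefined.

\remark{2}
Two points of notation matter in the comparison. Lin and McLeod describe
the matrix as $m\times m$, but their factorization of the determinant and
their weights require order $m+1$, which is the order used by Pe\~na and
Rodr\'{\i}guez. Also, their eqn.\ (1) has $\sigma$ in place of
$\sigma^\alpha$, whereas their scale constants for $S_h$ belong to the
standard parametrization in \S2.

\remark{3}
For $\alpha>1$, the conclusion holds with any mean if $X_t$ is replaced
by $X_t-\bar X$. To see this, shift the data so that $\E X=0$. Eqn.\
(\ref{clt}) gives $\bar X=O_p(a_n/n)$. The correction changes the sum at
lag $h\geq0$ by $-(n+h)\bar X^2+\bar X\,O_p(1)=o_p(a_n)$, which is
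negligible compared with both $a_n^2$ and $b_n$. Thus eqn.\
(\ref{joint}) holds with $\tau_n=0$, and \S A.3 applies unchanged.

\head{4. CONCLUDING REMARK}

The expansion in \S A.3 replaces \S3.2 and Appendix A of Lin and McLeod
(2008), while \S A.1 and \S A.2 prove the limit that they quote. The
expansion is deterministic, so it also converts a limit theorem for the
residual autocorrelations of a fitted model into one for $\hat D$. The
limits of residual autocorrelations are not part of Theorem 1 and are
not rederived here.

\head{APPENDIX A: PROOF OF THEOREM 1}

\subhead{A.1 The Summands May Be Treated as Independent}

Fix real $u_0,\ldots,u_m$ and write
$\exp(i\sum_hu_hU_h)=\xi_1\cdots\xi_N$, with one factor
\[
\exp(iu_0X_t^2/a_n^2)\qquad\text{or}\qquad\exp(iu_hX_tX_{t+h}/b_n)
\]
for each square and each product. We show that
\begin{equation}\label{dec}
\Delta:=\Bigl|\E\prod_j\xi_j-\prod_j\E\xi_j\Bigr|
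=O\bigl((\log n)^{-1/2}\bigr).
\end{equation}

Call two distinct factors neighbours, $j\sim k$, if they involve a common
$X_t$. Put $\eta_j=|1-\xi_j|$ and $P_k=\prod_{j<k}\xi_j$. Telescoping
gives $\Delta\le\sum_k|\E[P_k(\xi_k-\E\xi_k)]|$. Let $P_k'$ be $P_k$
with the neighbours of $\xi_k$ deleted. It is independent of $\xi_k$, so
$P_k$ may be replaced by $P_k-P_k'$ in this sum. All factors have modulus
one, so $|P_k-P_k'|\le\sum_{j<k,\,j\sim k}\eta_j$. Since
$|\xi_k-\E\xi_k|\le\eta_k+\E\eta_k$, we obtain
\begin{equation}\label{pairs}
\Delta\le\sum_{j<k,\ j\sim k}
\bigl(\E[\eta_j\eta_k]+\E\eta_j\,\E\eta_k\bigr).
\end{equation}
(Deleting neighbours in this way is the device of Stein (1972) and Chen
(1975), applied to characteristic functions by Tikhomirov (1980).
Inequalities like eqn.\ (\ref{pairs}) are familiar in Poisson
approximation.)

Choose $\delta$ with $\alpha/2<\delta<\min(1,\alpha)$ and put
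$g(x)=\min(1,|x|^\delta)$. Because $2\delta>\alpha$, for all $z>0$,
\begin{equation}\label{g}
\E g(X/z)^2=\int_0^1P\bigl(|X|>zy^{1/(2\delta)}\bigr)\,dy\le Kz^{-\alpha}.
\end{equation}
We have $|1-e^{ixy}|\le2g(x)(1+|y|^\delta)$, $g(x^2)\le g(x)$ and
$\E|X|^\delta<\infty$. Hence, if $\xi_j$ involves $X_t$,
\[
\E(\eta_j\mid X_t)\le
\begin{cases}
Kg(X_t/a_n)&\text{for a square},\\
Kg(X_t/b_n)\le Kg(X_t/a_n)&\text{for a product}.
\end{cases}
\]
Two neighbours share exactly one $X_t$ and are independent given that
variable. At least one of them comes from a product, since distinct
squares are never neighbours. By the Cauchy--Schwarz inequality and eqn.\
(\ref{g}), both $\E[\eta_j\eta_k]$ and $\E\eta_j\,\E\eta_k$ are therefore
at most
\[
K\bigl\{\E g(X/a_n)^2\ \E g(X/b_n)^2\bigr\}^{1/2}
=O\bigl((a_nb_n)^{-\alpha/2}\bigr)
=O\Bigl(\frac1{n\sqrt{\log n}}\Bigr).
\]
Each $X_t$ occurs in at most $2m+1$ factors, so the sum in eqn.\
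(\ref{pairs}) has $O(n)$ terms. This proves eqn.\ (\ref{dec}).

\subhead{A.2 The Limit for Independent Summands}

For a square, eqn.\ (\ref{tail}) gives
$nP(X^2>a_n^2x)\to x^{-\alpha/2}$ for each $x>0$. The tails of a product
are also well known (see, for example, Kifer and Varadhan, 2016), and can
be found as follows.

Put $c_n=(n\sqrt{\log n})^{1/\alpha}$, so that $nP(|X_2|>c_n)\to0$ and
$b_n/c_n\to\infty$. By eqn.\ (\ref{tail}), uniformly in $0<y\le c_n$,
\[
nP(yX_1>b_nx)=(p+o(1))\,\frac{y^\alpha}{x^\alpha\log n},
\]
and
\[
\E[X^\alpha;\,0<X\le c_n]
=\int_0^{c_n}\alpha y^{\alpha-1}P(X>y)\,dy-c_n^\alpha P(X>c_n)
=(p+o(1))\log n.
\]
On $[-c_n,0)$ the same two estimates hold with $|y|$, $|X|$ and $q$ in
place of $y$, $X$ and $p$. Conditioning on $X_2=y$, and arguing likewise
for the lower tail, gives
\[
nP(X_1X_2>b_nx)\to(p^2+q^2)x^{-\alpha},\qquad
nP(X_1X_2<-b_nx)\to2pq\,x^{-\alpha}.
\]
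The two coefficients have sum $1$ and difference $(p-q)^2$. Eqn.\
(\ref{clt}), applied to $Y=X^2$ and to $Y=X_1X_2$, now yields
\[
\bigl(\E e^{iu_0X^2/a_n^2}\bigr)^n\to\E e^{iu_0S_0},\qquad
e^{-iu_h\tau_n}\bigl(\E e^{iu_hX_1X_2/b_n}\bigr)^{n-h}\to\E e^{iu_hS_h}.
\]
The exponent $n-h$ may be used in place of $n$ because its base tends to
one. Multiplying these $m+1$ limits, we get
\[
e^{-i\tau_n(u_1+\cdots+u_m)}\prod_j\E\xi_j\to\prod_{h=0}^m\E e^{iu_hS_h}.
\]
By eqn.\ (\ref{dec}) the same holds with $\E\prod_j\xi_j$ in place of
$\prod_j\E\xi_j$. L\'evy's continuity theorem gives eqn.\ (\ref{joint}).

\subhead{A.3 The Determinant}

Since $\tau_n\to0$ and $S_0>0$, eqn.\ (\ref{joint}) implies
\begin{equation}\label{acf}
\lambda_n(r_1,\ldots,r_m)\Rightarrow(W_1,\ldots,W_m).
\end{equation}
In particular $\rho:=\max_{1\le h\le m}|r_h|=O_p(1/\lambda_n)$. Write
$|\mathbf R|$ as a sum over the permutations of $\{0,\ldots,m\}$. The
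identity contributes $1$. There are $m+1-h$ transpositions of two indices
at distance $h$, and each contributes $-r_h^2$. Every other permutation
moves at least three indices and contributes $O(\rho^3)$. Thus
\[
|\mathbf R|=1-\sum_{h=1}^m(m+1-h)r_h^2+O(\rho^3).
\]
As $1-(1-x)^{1/m}=x/m+O(x^2)$, it follows that
\[
\hat D=\sum_{h=1}^m\frac{m+1-h}m\,(\lambda_nr_h)^2+O_p(1/\lambda_n),
\]
and eqn.\ (\ref{acf}) completes the proof. \hfill$\Box$

\medskip
The second-order expansion of a correlation determinant is standard.
Fisher and Gallagher (2012) arrived at the same weighted sum, as a test
statistic in its own right, from the trace of $\mathbf R^2$.

\head{APPENDIX B: WHEN THE SYMMETRIC LIMIT HOLDS}

This appendix justifies Remark 1 and is not used in the proof. Put
$w_h=(m+1-h)/m$. The limit given by Lin and McLeod is
$L^*=\sum_hw_h(S_h^*/S_0)^2$, where the
$S_h^*\sim Z_\alpha(C_\alpha^{-1/\alpha},0,0)$ are independent of one
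another and of $S_0$. By Theorem 1, $\hat D\Rightarrow L^*$ if $p=q$ and
$\tau_n\to0$. Conversely, assume eqn.\ (\ref{tail}) and
$\hat D\Rightarrow L^*$. Take any subsequence along which
$\tau_n\to\tau\in[-\infty,\infty]$.

The matrix $\mathbf R$ is the Gram matrix of $m+1$ unit vectors, namely
the normalized shifts of the data padded with zeros. Hence
$0\le|\mathbf R|\le1-r_1^2$ and $\hat D\ge(\lambda_nr_1)^2/m$. If $\tau$
were infinite, eqn.\ (\ref{joint}) would force $\hat D\to\infty$ in
probability along the subsequence. So $\tau$ is finite, and the argument
of \S A.3 shows that $L^*$ has the same distribution as
$L=\sum_hw_h(S_h+\tau)^2/S_0^2$.

Let $\psi$ be the characteristic function of $S_1+\tau$. Then $|\psi|$ is
that of $S_1^*$. For $s>0$ and a standard normal variable $G$,
\[
\E e^{-s(S_1+\tau)^2}=\E\operatorname{Re}\psi(\sqrt{2s}\,G)
\le\E|\psi(\sqrt{2s}\,G)|=\E e^{-s(S_1^*)^2}.
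\]
The inequality is strict unless $\psi=|\psi|$, that is, unless $p=q$ and
$\tau=0$. If it were strict, conditioning on $S_0$ and taking
$s=w_h/S_0^2$ would give $\E e^{-L}<\E e^{-L^*}$, a contradiction.
Therefore $p=q$ and $\tau_n\to0$.

For stable noise $Z_\alpha(\sigma,\beta,\mu)$, these conditions say that
$\beta=0$ and, when $\alpha>1$, that $\mu=0$. Only the case $\alpha=1$,
$\beta=0$ needs checking. There $\tau_n=n\E f(X/b_n)$, where
$f(z)=e^{-\sigma|z|}\sin(\mu z)$ is bounded, odd and Lipschitz. By
symmetry $\E f((X-\mu)/b_n)=0$, so $\tau_n=O(n/b_n)=O(1/\log n)$ for
every $\mu$.

\head{REFERENCES}

\hind {\sc Bartkiewicz, K., Jakubowski, A., Mikosch, T. and
Wintenberger, O.} (2011), ``Stable Limits for Sums of Dependent Infinite
Variance Random Variables,'' {\it Probability Theory and Related
Fields\/} 150, 337--372.

\hind {\sc Chen, L.H.Y.} (1975), ``Poisson Approximation for Dependent
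Trials,'' {\it The Annals of Probability\/} 3, 534--545.

\hind {\sc Davis, R.A.} (1983), ``Stable Limits for Partial Sums of
Dependent Random Variables,'' {\it The Annals of Probability\/} 11,
262--269.

\hind {\sc Davis, R.A. and Resnick, S.} (1986), ``Limit Theory for the
Sample Covariance and Correlation Functions of Moving Averages,''
{\it The Annals of Statistics\/} 14, 533--558.

\hind {\sc Feller, W.} (1971), {\it An Introduction to Probability Theory
and Its Applications}, Vol.\ II, 2nd edn, Wiley, New York.

\hind {\sc Fisher, T.J. and Gallagher, C.M.} (2012), ``New Weighted
Portmanteau Statistics for Time Series Goodness of Fit Testing,''
{\it Journal of the American Statistical Association\/} 107, 777--787.

\hind {\sc Jakubowski, A. and Kobus, M.} (1989), ``$\alpha$-Stable Limit
Theorems for Sums of Dependent Random Vectors,'' {\it Journal of
Multivariate Analysis\/} 29, 219--251.

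\hind {\sc Kifer, Y. and Varadhan, S.R.S.} (2016), ``Tails of Polynomials
of Random Variables and Stable Limits for Nonconventional Sums,''
arXiv:1604.05284.

\hind {\sc Lin, J.-W. and McLeod, A.I.} (2008), ``Portmanteau Tests for
ARMA Models with Infinite Variance,'' {\it Journal of Time Series
Analysis\/} 29, 600--617; arXiv:1611.01360.

\hind {\sc Monti, A.C.} (1994), ``A Proposal for a Residual
Autocorrelation Test in Linear Models,'' {\it Biometrika\/} 81, 776--780.

\hind {\sc Pe\~na, D. and Rodr\'{\i}guez, J.} (2002), ``A Powerful
Portmanteau Test of Lack of Fit for Time Series,'' {\it Journal of the
American Statistical Association\/} 97, 601--610.

\hind {\sc Samorodnitsky, G. and Taqqu, M.S.} (1994), {\it Stable
Non-Gaussian Random Processes}, Chapman and Hall, New York.

\hind {\sc Stein, C.} (1972), ``A Bound for the Error in the Normal
Approximation to the Distribution of a Sum of Dependent Random
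Variables,'' {\it Proceedings of the Sixth Berkeley Symposium on
Mathematical Statistics and Probability\/} 2, 583--602.

\hind {\sc Tikhomirov, A.N.} (1980), ``On the Convergence Rate in the
Central Limit Theorem for Weakly Dependent Random Variables,''
{\it Theory of Probability and Its Applications\/} 25, 790--809.

\end{document}
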